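# Limits of Linear-Rate Robust Recovery with the Nuclear Norm: Doubly Exponential Constants and Hardness for One Matrix of Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularization with a gauge, He, Kan and Song characterized uniqueness, isolated calmness and sharpness by conditions at one dual solution, and derived a linear recovery rate from sharpness. We show that the linear rate admits no comparable theory once sharpness is dropped. We fix one rational matrix of rank three, pad it with zeros, and recover it by noise-aware nuclear norm minimization from a structured class of entry sampling patterns. Throughout this class the solution is unique, the isolated calmness conditions hold at an explicit dual solution, and the worst-case error at noise level $\delta$ has exact order $\delta$ or $\sqrt\delta$.

We prove three lower bounds. First, the constant in the linear rate can be doubly exponential in the size of the pattern, and within the class it is never worse than doubly exponential. Second, at inverse polynomial noise levels it is NP-hard to distinguish an error below $\delta^{1-\varepsilon}$ from an error above $\delta^{1/2+\varepsilon}$, and both exponents are optimal. Third, deciding whether the rate is linear is complete for the universal theory of the reals. For the analogous classes in rank at most two, this question reduces to semidefinite feasibility.

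## 1. Introduction

Let $A$ be a linear map, $J$ a gauge and $b_0=Ax_0$. The signal $x_0$ is sought as the solution of
$$\min_x J(x)\quad\text{s.t.}\quad Ax=b_0. \tag{$P_J$}$$
Given data $b$ with $\|b-b_0\|\le\delta$, one solves instead the noise-aware problem
$$\min_x J(x)\quad\text{s.t.}\quad \|Ax-b\|\le\delta, \tag{1.1}$$
or the Tikhonov problem
$$\min_x \tfrac12\|Ax-b\|^2+\mu J(x). \tag{1.2}$$
The rate of recovery is *linear* if the solutions stay within $O(\delta)$ of $x_0$.

For the $\ell_1$ norm, a linear rate is equivalent to uniqueness [6]. For general regularizers it follows from a descent cone condition [2], which is equivalent to sharpness of $x_0$ [4]. He, Kan and Song [7] treated gauges through the dual problem. They characterized uniqueness, isolated calmness of two multiplier mappings, and sharpness, each by a condition at a single dual solution [7, Theorems 3.2, 3.3, 3.5, 3.6]. Their linear error bounds require sharpness [7, Theorems 3.8, 3.10].

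Nghia, Pham and Vo [12] later showed that sharpness is not necessary and that quadratic growth is not sufficient. For continuous convex $J$, they proved that (1.2) has a linear rate for every ratio $\mu/\delta$ if and only if
$$\operatorname{Ker}A\cap T_{\partial J^*(\operatorname{Im}A^T)}(x_0)=\{0\}. \tag{1.3}$$
By [13], for surjective $A$ the same condition characterizes isolated calmness of the solution of $(P_J)$ with respect to the data. Those papers make (1.3) explicit for piecewise linear-quadratic regularizers, and give sufficient conditions for group sparsity. It is natural to ask whether the nuclear norm also has an explicit test and a usable constant, in the style of [7].

Known lower bounds concern other questions. Under random sampling, matrix completion can amplify noise by a power of the dimension [10]. Uniform recovery conditions such as the null space property are hard to check [16]. Nonconvex affine rank minimization is $\exists\mathbb R$-complete [11]. In our setting the signal is known, the program is convex, and exact recovery is guaranteed.

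We answer the question negatively. We construct one rational orthogonal projector $P$ of order $45$ and rank $3$, and take $X_0=\operatorname{diag}(P,0)$. Only the sampling pattern varies, within the class of *admissible* patterns defined in Section 2. Let $\mathcal E(\delta)$ be the worst-case error of (1.1) for the nuclear norm. We prove the following.

1. For large $k$, some pattern of size $O(k)$ has a linear rate with constant at least $2^{2^k}/O(k)$. Its error is at least of order $\sqrt{\delta/k}$ all the way down to $\delta=2^{-2^k}$ (Theorem 4.4).
2. At inverse polynomial noise levels, it is NP-hard to distinguish $\mathcal E(\delta)\le\delta^{1-\varepsilon}$ from $\mathcal E(\delta)\ge\delta^{1/2+\varepsilon}$ (Theorem 4.5).
3. Deciding whether $\mathcal E(\delta)=O(\delta)$, or equivalently whether (1.3) holds, is $\forall\mathbb R$-complete (Theorem 4.6).

The cause lies in the isolated calmness conditions of [7]. Unlike uniqueness and sharpness, they depend on the dual solution at which they are imposed. For admissible patterns they always hold at one dual solution, and the rate is linear exactly when they hold at all of them.

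Section 2 fixes the setting. Section 3 proves upper and lower error bounds for admissible patterns. Section 4 encodes polynomial systems as patterns and proves the three results above. Section 5 treats lower rank, incoherent matrices and the semidefinite conic gauge. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. We use the following standard facts [15, 17].

**Lemma 2.1.**

(i) $Y\in\partial\|X\|_*$ if and only if $\|Y\|_2\le1$ and $\langle Y,X\rangle=\|X\|_*$. In that case $XY^T$ and $Y^TX$ are symmetric.

(ii) $\|F_1F_2\|_*\le\|F_1\|\,\|F_2\|$.

Let $P$ be an orthogonal projector on $\mathbb R^d$ of rank $r\ge1$, and let $Q=I-P$. The letter $K$ denotes constants that depend only on $P$ and may change from line to line. Our matrices have $d+p$ rows and $d+q$ columns. The last $p$ rows are indexed by $\mathcal I$, the last $q$ columns by $\mathcal J$, and $n:=d+p+q$. We write
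$$X=\begin{pmatrix}X_{11}&B\\ C&D\end{pmatrix},\qquad X_0=\begin{pmatrix}P&0\\0&0\end{pmatrix}.$$
The columns $B_j$ of $B$ and the rows $C_i$ of $C$ are regarded as vectors in $\mathbb R^d$.

A *pattern* is a set $\Omega$ of observed positions, and its *size* is $n+|\Omega|$. For $v\in\mathcal I\cup\mathcal J$, let $O_v\subset\{1,\dots,d\}$ be the observed positions among the first $d$ entries of row or column $v$. Let $G=\Omega\cap(\mathcal I\times\mathcal J)$. We call $\Omega$ **admissible** if

- it contains the whole upper left $d\times d$ block, and
- for every $v$, the rows of $P$ indexed by $O_v$ are linearly independent.

All patterns below are admissible.

Let $\Phi$ set the entries outside $\Omega$ to zero. We consider (1.1) and (1.2) with $J=\|\cdot\|_*$, $A=\Phi$, $b_0=\Phi X_0=X_0$, and data $b$ supported on $\Omega$. Define
$$\mathcal E(\delta)=\sup\{\|X-X_0\| : \|b-b_0\|\le\delta,\ X\text{ solves (1.1)}\}.$$

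A *certificate* of $X$ is a matrix $Y\in\partial\|X\|_*$ supported on $\Omega$. We call $X$ *certified* if it has one. The certificates of $X_0$ are the dual solutions of [7], and $X_0$ itself is one of them.

**Lemma 2.2.** Let $\|b-b_0\|\le\delta$. Every solution $X$ of (1.1) or (1.2) is certified. The quantity $\rho=\|\Phi(X-X_0)\|$ is at most $2\delta$ for (1.1), and at most $2\delta+2\mu\sqrt r$ for (1.2).

*Proof.* The matrix $X$ has least nuclear norm among matrices with the same samples. Hence $\partial\|X\|_*$ meets $(\operatorname{Ker}\Phi)^\perp$. The first bound is the triangle inequality. For the second, compare the objective of (1.2) at $X$ and at $X_0$, and use $\|X\|_*\ge r+\langle X_0,\Phi(X-X_0)\rangle$. This gives $\frac12\rho^2\le\langle\Phi(X-X_0),\,b-b_0-\mu X_0\rangle$. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities. It contains NP. The class $\forall\mathbb R$ consists of the complementary problems.

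**Lemma 2.3.**

(i) ([1, Theorem 7]) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

(ii) ([5, Problem LO4]) It is NP-complete to decide whether a system of equations $\xi_a+\xi_b+\xi_c=1$ has a solution with all variables in $\{0,1\}$.

**Lemma 2.4** ([9, Theorem 1.1]). Let a nonempty compact subset of $\mathbb R^N$, $N\ge2$, be defined by $s$ polynomial equations and weak inequalities. Suppose that these polynomials, and a polynomial $f$, have degree at most an even integer $d_0$ and integer coefficients bounded by $H\ge2N+2s$. If the minimum of $f$ on the set is positive, then it is at least $(16Hd_0^N)^{-N(2d_0)^N}$.

## 3. Robust Recovery without Sharpness

For $v\in\mathcal I\cup\mathcal J$, put
$$E_v=\{x\in\operatorname{Im}P : x_s=0\text{ for all }s\in O_v\}.$$
A pair $(B,C)$ is *hidden* if $B_j\in E_j$ and $C_i\in E_i$ for all $i$ and $j$. Let $\mathcal W$ be the set of $p\times q$ matrices $W$ supported on $G$ with $\|W\|_2\le1$. Define
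$$R(B,C,W)=\big(\|C-WB^T\|^2+\|B^T-W^TC\|^2\big)^{1/2},$$
$$\gamma=\min\{R(B,C,W) : (B,C)\text{ hidden},\ \|B\|^2+\|C\|^2=1,\ W\in\mathcal W\}.$$
Taking $W=0$ shows that $\gamma\le1$. If the only hidden pair is zero, we set $\gamma=1$.

**Theorem 3.1.** For a matrix $X$, put $h=\|X-X_0\|$, $\rho=\|\Phi(X-X_0)\|$ and $\Delta=\|X\|_*-\langle X_0,X\rangle$.

(i) We have $h^2\le\rho^2+2\|X\|_2\,\Delta$.

(ii) If $X$ is certified and $\rho\le1/(16\sqrt n)$, then
$$h\le3n^{1/4}\sqrt\rho\qquad\text{and}\qquad \gamma h\le K\sqrt n\,\rho .$$

*Proof.* (i) Let $X=\sum_k\sigma_ku_kv_k^T$ be a singular value decomposition. Let $u_k''$ and $v_k''$ be the parts of $u_k$ and $v_k$ after the first $d$ coordinates. Then $u_k^TX_0v_k\le1-\frac12(\|u_k''\|^2+\|v_k''\|^2)$. Hence
$$\|B\|^2+\|C\|^2+2\|D\|^2=\sum_k\sigma_k^2\big(\|u_k''\|^2+\|v_k''\|^2\big)\le2\|X\|_2\,\Delta .$$
Since $\|X_{11}-P\|\le\rho$, assertion (i) follows.

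(ii) Let
$$Y=\begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&W\end{pmatrix}$$
be a certificate of $X$. Then $W\in\mathcal W$. Since $\langle Y,X_0\rangle\le r=\langle X_0,X_0\rangle$, we have
$$\Delta=\langle Y-X_0,X\rangle\le\langle Y-X_0,\Phi(X-X_0)\rangle\le2\sqrt n\,\rho. \tag{3.1}$$
Thus $h^2\le\rho^2+4\sqrt n\,\rho(1+h)$, which forces $h<1$. Therefore $\|X\|_2\le2$ and $h^2\le9\sqrt n\,\rho$. This is the first bound. We prove the second in three steps.

*Step 1: $Y$ is within $K\rho$ of a dual solution.* Write $X_0=UV^T$, where $U$ and $V$ are obtained by appending zero rows to one orthonormal basis matrix of $\operatorname{Im}P$. Put $Z=Y_{11}-P$ and
$$\epsilon^2=\|YV-U\|^2+\|Y^TU-V\|^2=\|ZP\|^2+\|Y_{21}P\|^2+\|PZ\|^2+\|PY_{12}\|^2 .$$
Expanding the first expression and using $\|Y\|_2\le1$ gives $\epsilon^2\le4(r-\langle Y,X_0\rangle)$.

Let $Y'=\operatorname{diag}(P+QY_{11}Q,\,W)$. This matrix is supported on $\Omega$, and it satisfies $\|Y'\|_2\le1$ and $\langle Y',X_0\rangle=r$. The upper left block of $Y-Y'$ is $PZ+QZP$. Column $j$ of $Y_{12}$ is supported on $O_j$, and by admissibility $P$ is injective on vectors with this support. Only finitely many sets $O_j$ are possible, so $\|Y_{12}\|\le K\|PY_{12}\|$. In the same way $\|Y_{21}\|\le K\|Y_{21}P\|$. Hence $\|Y-Y'\|\le K\epsilon$.

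Since $\langle Y-Y',X\rangle\ge0$, we obtain
$$\epsilon^2/4\le\langle Y'-Y,X_0\rangle\le\langle Y-Y',\Phi(X-X_0)\rangle\le K\epsilon\rho .$$
Consequently $\|Y-Y'\|\le K\rho$.

*Step 2: the residual is small.* By Lemma 2.1 and Step 1, the matrices $XY'^T$ and $Y'^TX$ are within $K\rho$ of their transposes. Put $Z'=P+QY_{11}Q$. Comparing off-diagonal blocks gives
$$\|CZ'^T-WB^T\|\le K\rho,\qquad\|B^TZ'-W^TC\|\le K\rho .$$
Multiply both matrices on the right by $P$, and use $Z'P=Z'^TP=P$. This yields
$$R(PB,CP,W)\le K\rho. \tag{3.2}$$

*Step 3: $(B,C)$ is nearly hidden.* Let
$$N=(I-UU^T)X(I-VV^T)=\begin{pmatrix}QX_{11}Q&QB\\CQ&D\end{pmatrix}.$$
If $N\ne0$, then $X_0+N/\|N\|$ has spectral norm one. Pairing it with $X$ gives $\|N\|\le\Delta$, so $\|N\|\le2\sqrt n\,\rho$ by (3.1).

Each $E_v$ is the kernel of the map $x\mapsto(Qx,x_{O_v})$, and there are finitely many such maps. So some hidden pair $(\hat B,\hat C)$ lies within $K\sqrt n\,\rho$ of $(B,C)$. By (3.2),
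$$\gamma\big(\|\hat B\|^2+\|\hat C\|^2\big)^{1/2}\le R(\hat B,\hat C,W)\le K\sqrt n\,\rho .$$
Together with $\|D\|\le2\sqrt n\,\rho$, $\|X_{11}-P\|\le\rho$ and $\gamma\le1$, this proves the second bound. ∎

**Remark 3.1.** For feasible $X$, part (i) reads $\|X\|_*-\|X_0\|_*\ge h^2/(2\|X\|_2)$. Thus $X_0$ is the unique solution, and quadratic growth holds with an absolute constant.

For a dual solution $Y$, the equivalent conditions of [7, Theorem 3.3] amount to the existence of $\kappa$ such that
$$\|X-X_0\|\le\kappa\|\Phi(X-X_0)\|\quad\text{for all }X\text{ near }X_0\text{ with }Y\in\partial\|X\|_*. \tag{3.3}$$
For the nuclear norm they are also equivalent to the conditions of [7, Theorem 3.5]. By part (i), (3.3) always holds at $Y=X_0$, with $\kappa=1$.

If there is a hidden pair with $B\ne0$, then $X_0$ is not sharp. Indeed, adding the block $tB$ to $X_0$ preserves the samples, and by Lemma 2.1(ii) it raises the nuclear norm by only $O(t^2)$.

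We now turn to lower bounds. Call $(B,C,W)$ an *equilibrium* if
$$B=PB,\quad C=CP,\quad \|B\|=1,\quad W\in\mathcal W,\quad C=WB^T,\quad B^T=W^TC .$$
Its *visibility* $\eta$ is the norm of the observed entries of $B$ and $C$. The last two equations imply $\|C\|^2=\langle W^TC,B^T\rangle=\|B\|^2$. Hence $\gamma=0$ if and only if there is an equilibrium with $\eta=0$.

**Theorem 3.2.** Suppose that there is an equilibrium of visibility $\eta$. For $0<\delta\le1/4$,
$$\mathcal E(\delta)\ge t:=\min\Big\{\sqrt{\frac{\delta}{4n}},\ \frac{\delta}{4n\eta}\Big\},$$
where $\delta/0=\infty$. The same lower bound holds for the worst-case error of (1.2) with $\mu=\theta\delta$ and $0<\theta\le1/(2\sqrt n)$.

*Proof.* Put
$$X_t=\begin{pmatrix}P\\tC\end{pmatrix}\begin{pmatrix}P&tB\end{pmatrix}=\begin{pmatrix}P&tB\\tC&t^2CB\end{pmatrix},\qquad Y=\begin{pmatrix}P&0\\0&W\end{pmatrix}.$$
We have $\langle Y,X_t\rangle=r+t^2\operatorname{tr}(W^TCB)=r+t^2$. Lemma 2.1(ii) gives $\|X_t\|_*\le r+t^2$. Therefore $Y$ is a certificate of $X_t$. Moreover,
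$$\|\Phi(X_t-X_0)\|\le t\eta+t^2\le\frac{\delta}{2n}. \tag{3.4}$$

Let $\nu=\|Y\|\in[1,\sqrt n]$, and set
$$X=(1-\delta/\nu)X_t,\qquad b=\Phi X+(\delta/\nu)Y .$$
Then $X$ is feasible for (1.1). Every feasible $X'$ satisfies
$$\|X'\|_*\ge\langle Y,\Phi X'\rangle\ge\langle Y,b\rangle-\delta\nu=\|X\|_*,$$
so $X$ is optimal. Since $\|Y-X_0\|^2=\nu^2-r$, inequality (3.4) gives
$$\|b-b_0\|\le\delta\sqrt{1-r/\nu^2}+\frac{\delta}{2n}\le\delta .$$
The off-diagonal blocks show that $\|X-X_0\|\ge\frac34\sqrt2\,t\ge t$.

For (1.2), take $X=(1-\mu)X_t$ and $b=\Phi X+\mu Y$. Then $X$ is optimal, and $\|b-b_0\|\le\mu\sqrt n+\delta/(2n)\le\delta$. The error is again at least $t$. ∎

**Theorem 3.3.** Let $0<\delta\le1/(32\sqrt n)$. Then
$$\delta\le\mathcal E(\delta)\le5n^{1/4}\sqrt\delta. \tag{3.5}$$
Moreover,
$$\mathcal E(\delta)\le K\sqrt n\,\delta/\gamma\ \text{ if }\gamma>0,\qquad\mathcal E(\delta)\ge\sqrt{\delta/(4n)}\ \text{ if }\gamma=0. \tag{3.6}$$
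The following assertions are equivalent:

(i) $\gamma>0$;

(ii) $\mathcal E(\delta)=O(\delta)$ as $\delta\downarrow0$;

(iii) for every $\theta>0$, problem (1.2) with $\mu=\theta\delta$ has a linear rate;

(iv) condition (3.3) holds at every dual solution.

*Proof.* For $b=b_0$, the matrix $(1-\delta/\sqrt r)X_0$ solves (1.1), so $\mathcal E(\delta)\ge\delta$. The remaining bounds, and the equivalence of (i), (ii) and (iii), follow from Lemma 2.2 and Theorems 3.1 and 3.2. Theorem 3.1(ii) shows that (i) implies (iv).

If $\gamma=0$, take an equilibrium with $\eta=0$. The matrix $Y$ in the preceding proof is a dual solution, and it certifies every $X_t$. We have $\|X_t-X_0\|\ge t$ and $\|\Phi(X_t-X_0)\|\le t^2$, so (3.3) fails at $Y$. ∎

**Remark 3.2.** The smallest example is $X_0=\operatorname{diag}(1,0)$. If only the entry $(1,1)$ is observed, then $\gamma=1$ and the rate is linear. If $(2,2)$ is observed as well, then $B=C=W=1$ is an equilibrium with $\eta=0$, and the rate drops to $\sqrt\delta$. An additional sample enlarges the set of dual solutions and can therefore destroy the linear rate.

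**Remark 3.3.** The quantifier over $\theta$ in (iii), which also appears in [7, 12], matters. The certificate $Y=(b-\Phi X)/\mu$ of a solution of (1.2) is the projection of $b/\mu$ onto $\{Y:\Phi Y=Y,\ \|Y\|_2\le1\}$. For $\mu\le1$, the projection of $b_0/\mu$ is $X_0$. Hence $\|W\|_2\le\|Y-X_0\|\le1/\theta$. For $\theta>1$, Step 3 of Theorem 3.1 then works with $1-1/\theta$ in place of $\gamma$, and the rate is always linear. Our lower bounds concern (1.1), and (1.2) with a small ratio $\mu/\delta$.

## 4. Lower Bounds for One Matrix of Rank Three

An equilibrium can be viewed as a positive semidefinite self-stress of a framework. The construction below borrows the idea of spider webs from rigidity theory [3], and the idea of representing linear equations by equal flows [8].

### 4.1 Networks and their sampling patterns

A *network* has nodes and elements. Each node $j$ has a colour in $\{1,2,3\}$, read modulo $3$, and a *gain* $g_j\in\{\frac12,1,2\}$. Each element $i$ has a set $N_i$ of nodes and a subspace $L_i\subset\mathbb R^{N_i}$. There are three kinds of element.

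- An *arc* joins a node of colour $\alpha$ to a node of colour $\alpha+1$, and $L_i=\mathbb R(1,1)$.
- A *rigid triangle* has one node of each colour, and $L_i=\mathbb R(1,1,1)$.
- A *free triangle* has one node of each colour, and $L_i=\{w:w_1=w_2+w_3\}$, with coordinates indexed by colour.

A *state* assigns to each element a vector $w_i\in L_i$, which we extend by zero. Its *mass* is $\sigma=\sum_i\|w_i\|^2$. If $j$ has colour $\alpha$ and $k$ has colour $\alpha+1$, the *flow* from $j$ to $k$ is $\sum_iw_{ij}w_{ik}$. Let $\mathrm{out}(j)$ and $\mathrm{in}(j)$ be the total flows leaving and entering $j$. The *defect* at $j$ is $|\mathrm{out}(j)-g_j\,\mathrm{in}(j)|$. The state is *balanced* if all defects vanish.

We now associate a pattern with a network. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and let $u_\alpha=e_\alpha+(1,1,1)^T$. The vectors $u_1,u_2,u_3$ form a basis. For $g>0$, put $\lambda(g)=\max\{2g+1,g+2\}$ and
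$$\varphi_\alpha(g)=\lambda(g)u_\alpha-g\,u_{\alpha+1}-u_{\alpha-1}. \tag{4.1}$$
In the coordinate order $(\alpha,\alpha+1,\alpha-1)$,
$$\varphi_\alpha(\tfrac12)=(\tfrac72,\tfrac12,0),\qquad\varphi_\alpha(1)=(4,0,0),\qquad\varphi_\alpha(g)=(3g+1,0,g-1)\ \text{ for }g>1 .$$
For a node $j$ of colour $\alpha$, write $\varphi_j=\varphi_\alpha(g_j)$.

**Columns.** The set $\mathcal J$ consists of the nodes and three *anchors* $1,2,3$. Put $a_j=u_\alpha$ for a node $j$ of colour $\alpha$, and $a_\beta=e_\beta$ for an anchor $\beta$. For every column $j$, put $\Lambda_j=\mathbb Ra_j$.

**Rows.** The set $\mathcal I$ consists of the elements and of the following additional rows, each with its own set $N_i\subset\mathcal J$ and subspace $L_i$.

- Each node $j$ has a *tie*. Its set $N_i$ consists of $j$ and the anchors in the support of $\varphi_j$. The line $L_i$ is spanned by $(1;\varphi_j)$, with entry $1$ at $j$.
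- Each of the three pairs of anchors has a *strut*. Its set $N_i$ is that pair, and $L_i=\mathbb R(1,-1)$.

For every row $i$, the vectors $a_j$ with $j\in N_i$ are linearly independent. For ties this holds because $\varphi_j$ has a zero coordinate and $u_\alpha$ has none. Put
$$\Lambda_i=\Big\{\sum_{j\in N_i}w_ja_j : w\in L_i\Big\}.$$

**The matrix $P$.** All the subspaces $\Lambda_v$ belong to one fixed list. It contains six lines for columns, three for arcs, one for rigid triangles, nine for ties and three for struts, together with one plane for free triangles. Choose two independent integer normals for each of the $22$ lines, and one for the plane. Let $M$ be the $45\times3$ matrix with these rows. It has rank three. For the rest of this section,
$$P=M(M^TM)^{-1}M^T,$$
so $K$ is an absolute constant.

**The pattern.** Observe the upper left block. Let $O_v$ index the chosen normals of $\Lambda_v$, and let $G=\{(i,j):j\in N_i\}$. This pattern is admissible, and $E_v=M\Lambda_v$. Its size is at most a constant times the number of nodes and elements. By Remark 3.1, $X_0$ is not sharp.

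The next two lemmas use one computation. Give every row $i$ a vector $w_i\in L_i$, and write $t_j(1;\varphi_j)$ for the vector of the tie of $j$. Put $S=\sum_{i\in\mathcal I}w_iw_i^T$. For a node $j$ of colour $\alpha$, formula (4.1) gives
$$\sum_{k\in\mathcal J}S_{jk}a_k=\big(S_{jj}+\lambda(g_j)t_j^2\big)u_\alpha+\big(\mathrm{out}(j)-g_jt_j^2\big)u_{\alpha+1}+\big(\mathrm{in}(j)-t_j^2\big)u_{\alpha-1}. \tag{4.2}$$

**Lemma 4.1.** If the network has a nonzero balanced state with nonnegative entries, then $\gamma=0$.

More generally, suppose that a nonzero nonnegative state is balanced except at one node of gain $2$, where $\mathrm{out}=g'\cdot\mathrm{in}$ with $g'\in[2,3]$. Then there is an equilibrium of visibility at most $K(g'-2)$.

*Proof.* Give the ties the values $t_j=\sqrt{\mathrm{in}(j)}$. At the exceptional node, if there is one, use $\varphi_\alpha(g')$ in place of $\varphi_\alpha(2)$. These two vectors have the same support, and (4.2) holds there with $g'$ in place of $g_j$. The struts will be chosen below. They affect only the anchor block of $S$.

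Let $S_0$ be the node block of $S$, and let $F$ be its node–anchor block. Let $A_0$ be the matrix with rows $a_j^T$, where $j$ runs over the nodes. All three matrices are entrywise nonnegative. The last two terms of (4.2) vanish, so there is a diagonal matrix $D_0$ such that
$$\Gamma_0A_0=F,\qquad\text{where }\Gamma_0=D_0-S_0 .$$
The off-diagonal entries of $\Gamma_0$ are nonpositive. Since $A_0\mathbf 1=4\cdot\mathbf 1$, we also have $\Gamma_0\mathbf 1=\frac14F\mathbf 1\ge0$. Hence $\Gamma_0\succeq0$ by diagonal dominance.

The matrix $F^TA_0=A_0^T\Gamma_0A_0$ is symmetric and entrywise nonnegative. For distinct anchors $\alpha$ and $\beta$, the ties contribute a nonnegative amount to $S_{\alpha\beta}$. The strut vector $t(1,-1)$ contributes $-t^2$. We may therefore choose the struts so that $S_{\alpha\beta}=-(F^TA_0)_{\alpha\beta}$.

Extend $D_0$ to a diagonal matrix $D_1$ on $\mathcal J$, using the entries $S_{\alpha\alpha}+(F^TA_0)_{\alpha\alpha}$ at the anchors. Then
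$$D_1-S=\begin{pmatrix}\Gamma_0&-F\\-F^T&F^TA_0\end{pmatrix}=\begin{pmatrix}I\\-A_0^T\end{pmatrix}\Gamma_0\begin{pmatrix}I&-A_0\end{pmatrix}\succeq0 .$$
The same factorization shows that
$$\sum_kS_{jk}a_k=(D_1)_{jj}\,a_j\qquad\text{for every }j\in\mathcal J. \tag{4.3}$$

Let $\tau_j=\sqrt{(D_1)_{jj}}$. If $\tau_j=0$, then $S_{jj}=0$, so $w_{ij}=0$ for all $i$. Define
$$W_{ij}=w_{ij}/\tau_j\quad(\text{with }0/0=0),\qquad B_j=\tau_jMa_j,\qquad C_i=M\sum_jw_{ij}a_j .$$
The matrix $W$ is supported on $G$, and $S\preceq D_1$ gives $\|W\|_2\le1$. The identity $C=WB^T$ is immediate, and $B^T=W^TC$ follows from (4.3). The state is nonzero, so $C\ne0$. Scaling $B$ and $C$ by a common factor gives an equilibrium.

We have $B_j\in E_j$ and $C_i\in E_i$, except possibly at the exceptional tie. There $C_i$ is a multiple of $M(u_\alpha+\varphi_\alpha(g'))$, whereas $E_i$ is spanned by $M(u_\alpha+\varphi_\alpha(2))$. The observed entries of this row therefore have norm at most $K(g'-2)\|C_i\|\le K(g'-2)$. ∎

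**Lemma 4.2.** The network has a state whose defects are all at most $K\gamma$ and whose mass satisfies $1\le K(\sigma+n\gamma)$.

*Proof.* Let $(B,C,W)$ attain $\gamma$. Write
$$B_j=\tau_jMa_j,\qquad C_i=My_i,\qquad y_i=\sum_{j\in N_i}w_{ij}a_j\quad\text{with }w_i\in L_i .$$
Then $\sum_j\tau_j^2+\sum_i\|y_i\|^2\le K$. For each row, the vectors $a_j$ with $j\in N_i$ are independent. So the two parts of the residual give
$$\sum_{i,j}(w_{ij}-W_{ij}\tau_j)^2\le K\gamma^2,\qquad\Big\|\tau_ja_j-\sum_iW_{ij}y_i\Big\|\le K\gamma .$$
Multiply the vector in the second estimate by $\tau_j$. Then replace $\tau_jW_{ij}$ by $w_{ij}$, using the first estimate and the Cauchy–Schwarz inequality. We obtain
$$\Big\|\tau_j^2a_j-\sum_kS_{jk}a_k\Big\|\le K\gamma\qquad\text{for every }j\in\mathcal J. \tag{4.4}$$

For a node $j$, (4.2) and (4.4) give
$$|\mathrm{out}(j)-g_jt_j^2|\le K\gamma,\qquad|\mathrm{in}(j)-t_j^2|\le K\gamma .$$
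Thus the vectors $w_i$ of the elements form a state with defects at most $K\gamma$. The total flow is at most $\sigma$, so $\sum_jt_j^2\le\sigma+Kn\gamma$.

Let the strut on $\{\alpha,\beta\}$ have vector $t(1,-1)$. Coordinate $\beta$ of (4.4) at the anchor $\alpha$ gives $t^2\le K\sum_jt_j^2+K\gamma$. Hence $\|C\|^2\le K(\sigma+n\gamma)$. The proof is completed by $\|B\|\le\|C\|+\gamma$, $\gamma\le1$ and $\|B\|^2+\|C\|^2=1$. ∎

### 4.2 Encoding polynomial systems

A *system* has variables $z_k\ge0$ and equations of two kinds.

- A *linear equation* has the form $\sum z_k=g\sum z_l$ with $g\in\{1,2\}$. Each sum has at most three terms. Repeated terms and empty sums are allowed.
- A *product equation* has the form $z_az_b=z_c^2$.

The *length* of a system is the number of its variables and equations.

**Lemma 4.3.** Given a system, one can construct in polynomial time a network whose pattern has size linear in the length of the system and which has the following properties.

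(i) If the system has a nonzero solution, then $\gamma=0$.

(ii) There are $\zeta\le Kn\gamma$ and a vector $z\ge0$ such that every linear equation holds up to an error $\zeta$, and such that for each product equation there are reals $x,y$ with
$$|x^2-z_a|\le\zeta,\qquad|y^2-z_b|\le\zeta,\qquad|xy-z_c|\le\zeta .$$
Moreover, $1\le Kn\,(\max_kz_k+n\gamma)$.

In particular, $\gamma=0$ if and only if the system has a nonzero solution.

*Proof.* A *wire* from one node to another is a directed path of one, two or three arcs. Its interior nodes are new and have gain $1$, and its length is chosen to fit the colours. In a balanced state, all arcs of a wire carry the same nonnegative flow. Each wire will be labelled by a variable. First add the equation $z_k+z_k=z_k+z_k$ for every $k$, so that every variable occurs at least four times.

*Linear equations.* Use one node of gain $g$. Attach an outgoing wire for each term on the left, and an incoming wire for each term on the right. Balance at this node is the equation.

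*Product equations.* Use a free triangle on new nodes $j_1,j_2,j_3$, with colours $1,2,3$ and gains $1,2,1$. Attach wires as follows:

- at $j_1$, an incoming wire $z_a$ and an outgoing wire $z_b$;
- at $j_2$, three outgoing wires $z_a,z_a,z_c$;
- at $j_3$, an incoming wire $z_b$.

Write the vector of the triangle as $(x+y,x,y)$. The flows on $j_1\to j_2$, $j_2\to j_3$ and $j_3\to j_1$ are $x^2+xy$, $xy$ and $y^2+xy$. If the wires carry their labels, then balance at $j_3$, $j_1$ and $j_2$ reads
$$y^2+xy=xy+z_b,\qquad x^2+xy+z_b=y^2+xy+z_a,\qquad xy+2z_a+z_c=2(x^2+xy).$$
These three equations are equivalent to $y^2=z_b$, $x^2=z_a$ and $xy=z_c$.

*Variables.* Consider a rigid triangle with flow $t^2$ on each side. Attach exactly one wire to each corner. Give the corner gain $\frac12$ if its wire is incoming, and gain $2$ if it is outgoing. If the wire carries $\psi$, balance reads $t^2=\frac12(t^2+\psi)$ in the first case and $t^2+\psi=2t^2$ in the second. Both say that $\psi=t^2$.

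Suppose that the equations use $s\ge3$ wires labelled $z_k$. Take $s-2$ rigid triangles, and join consecutive ones by wires. Exactly $s$ corners remain, and we attach the free ends of the $s$ wires to them. This completes the network, whose size is linear in the length of the system.

For (i), give every arc and rigid triangle belonging to $z_k$ the constant vector with entries $\sqrt{z_k}$. In each free triangle take $x=\sqrt{z_a}$ and $y=\sqrt{z_b}$. This state is nonzero, nonnegative and balanced, so Lemma 4.1 applies.

For (ii), take the state given by Lemma 4.2. Let $z_k$ be the flow on a side of the first rigid triangle of variable $k$. Along the chain of triangles and wires, the flow changes by at most $K\gamma$ at each node. So every arc and rigid triangle of this variable carries $z_k$ up to an error $Kn\gamma$. The balance equations above now give the asserted approximate equations.

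Every element then satisfies $\|w_i\|^2\le K(\max_kz_k+n\gamma)$, and there are at most $n$ elements. The mass bound of Lemma 4.2 gives the last inequality. When $\gamma=0$, the vector $z$ is an exact solution, and that inequality shows that it is nonzero. ∎

### 4.3 The three lower bounds

Recall that $P$ is the fixed projector of order $45$ and rank three.

**Theorem 4.4.** For every sufficiently large $k$, there is an admissible pattern of size at most $Kk$ such that $\mathcal E(\delta)=O(\delta)$, but
$$\liminf_{\delta\downarrow0}\frac{\mathcal E(\delta)}{\delta}\ge\frac{2^{2^k}}{Kk},\qquad\mathcal E(\delta)\ge\sqrt{\frac{\delta}{4n}}\quad\text{for }2^{-2^k}\le\delta\le\frac14 .$$
Conversely, every admissible pattern of size $\ell$ with a linear rate satisfies
$$\mathcal E(\delta)\le2^{2^{K\ell\log\ell}}\,\delta\qquad\text{for }\delta\le1/(32\sqrt n).$$

*Proof.* Apply Lemma 4.3 to the system
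$$z_0+z_0=s,\qquad z_{l+1}s=z_l^2\quad(0\le l<k),\qquad s+s+z_k=2\,s,$$
where the last equation is taken with $g=2$. That equation forces $z_k=0$. Then $z_{k-1}=\dots=z_0=s=0$. So $\gamma>0$, and the rate is linear by Theorem 3.3.

The values $s=1$ and $z_l=2^{-2^l}$ satisfy every equation except the last. The corresponding state is nonnegative. It is balanced except at the node of the last equation, where $\mathrm{out}=(2+2^{-2^k})\,\mathrm{in}$. Lemma 4.1 gives an equilibrium with $\eta\le K2^{-2^k}$.

Both lower bounds now follow from Theorem 3.2. For the second, note that the minimum in that theorem equals $\sqrt{\delta/(4n)}$ whenever $\delta\ge4n\eta^2$, and that $4n\eta^2\le2^{-2^k}$ for large $k$.

For the converse, we may assume that a nonzero hidden pair exists. Then $\gamma^2$ is the minimum of a quartic polynomial over a compact set in at most $K\ell$ variables. Express $\|W\|_2\le1$ by nonnegativity of the principal minors of $I-W^TW$. After clearing the fixed denominators of $P$, there are at most $2^{K\ell}$ constraints, of degree at most $2n$, with integer coefficients bounded by $2^{K\ell\log\ell}$. Lemma 2.4 gives $1/\gamma\le2^{2^{K\ell\log\ell}}$, and (3.6) applies. ∎

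**Remark 4.1.** Repeated squaring is a familiar source of doubly exponential numbers in semidefinite programming; see [14]. Here it is realized by the positions of the samples alone. The matrix $P$ is fixed, and by Remark 3.1 the moduli of quadratic growth and of (3.3) at $Y=X_0$ are absolute constants. These moduli therefore give no control on the constant of a linear rate.

**Theorem 4.5.** For every $\varepsilon\in(0,1/4)$ there is an integer $k$ with the following property. Given an admissible pattern, and with $\delta=n^{-k}$, it is NP-hard to distinguish
$$\mathcal E(\delta)\le\delta^{1-\varepsilon}\qquad\text{from}\qquad\mathcal E(\delta)\ge\delta^{1/2+\varepsilon}.$$

*Proof.* Given an instance of the problem in Lemma 2.3(ii), use variables $s,o,x_l,\bar x_l$ and the equations
$$o=0,\qquad x_l+\bar x_l=s,\qquad x_l\bar x_l=o^2,\qquad x_a+x_b+x_c=s .$$
There is one equation of the last kind for each equation of the instance. If the instance is solvable, the system has a solution with $s=1$. Then $\gamma=0$, and $\mathcal E(\delta)\ge\sqrt{\delta/(4n)}$.

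Suppose that the instance is not solvable. Take the approximate solution and the tolerance $\zeta$ from Lemma 4.3(ii). We have $o\le\zeta$. The two reals attached to a product equation therefore satisfy $|xy|\le2\zeta$, so $\min\{x^2,y^2\}\le2\zeta$. Hence $\min\{x_l,\bar x_l\}\le3\zeta$, and there are $\xi_l\in\{0,1\}$ with $|x_l-s\xi_l|\le4\zeta$. Every equation of the instance then satisfies
$$s\,|\xi_a+\xi_b+\xi_c-1|\le13\zeta .$$
The vector $\xi$ violates at least one equation, so $s\le13\zeta$. All variables are therefore at most $14\zeta$. The last inequality of Lemma 4.3(ii) gives $\gamma\ge1/(Kn^2)$. By (3.6), $\mathcal E(\delta)\le Kn^{5/2}\delta$.

Take $k\ge3/\varepsilon$, so that $\delta^{-\varepsilon}\ge n^3$. By repeating equations we may assume that $n$ is large. Then $Kn^{5/2}\delta\le\delta^{1-\varepsilon}$ and $\sqrt{\delta/(4n)}\ge\delta^{1/2+\varepsilon}$. ∎

**Remark 4.2.** At this noise level, (3.5) gives $\delta\le\mathcal E(\delta)\le\delta^{1/2-\varepsilon}$ for every admissible pattern. So neither exponent in Theorem 4.5 can be improved. Unless P = NP, no upper bound computable in polynomial time is always within a factor $\delta^{-1/2+2\varepsilon}/2$ of $\mathcal E(\delta)$. The elementary bound (3.5) is within a factor $5n^{1/4}\delta^{-1/2}$.

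**Theorem 4.6.** Deciding whether an admissible pattern satisfies the equivalent assertions of Theorem 3.3 is $\forall\mathbb R$-complete.

*Proof.* The statement $\gamma=0$ is an existential sentence of polynomial size, since $\|W\|_2\le1$ means that $I-W^TW=Z^TZ$ for some $Z$. So the problem belongs to $\forall\mathbb R$.

Take an instance of the problem in Lemma 2.3(i). Introduce a variable $s$, and replace its equations by $x=s$, $x+y=z$ and $xy=s^2$. For each original variable $x$, add variables $x',x''$ and the equations
$$x+x'=s+s,\qquad s+x''=x+x .$$
For nonnegative variables, these say that $s/2\le x\le2s$. If $s=0$, all variables vanish. If $s>0$, division by $s$ gives a solution of the instance. Conversely, every solution of the instance extends to a solution of the system with $s=1$. By Lemma 4.3, the instance is solvable if and only if $\gamma=0$. ∎

**Remark 4.3.** By [12, Theorem 3.3], assertion (iii) of Theorem 3.3 is equivalent to (1.3). So testing (1.3) for the nuclear norm is $\forall\mathbb R$-hard.

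Sharpness has a short witness, namely a nondegenerate dual solution together with restricted injectivity [7, Section 4.3]. Unless $\exists\mathbb R=\forall\mathbb R$, the linear rate has no witness of this kind. More precisely, it is not equivalent to solvability of any system of polynomial equations and inequalities that can be written down in polynomial time.

## 5. Applications

### 5.1 Rank at most two

Within the admissible classes, rank three is the threshold for Theorem 4.6 unless $\exists\mathbb R=\forall\mathbb R$.

**Proposition 5.1.** Let $P$ be a rational orthogonal projector of rank at most two. For admissible patterns, deciding whether $\gamma=0$ reduces in polynomial time to semidefinite feasibility. In particular, this problem belongs to $\exists\mathbb R\cap\forall\mathbb R$.

*Proof.* Suppose that some $(i,j)\in G$ has a unit vector $x\in E_i\cap E_j$. Take $B_j=C_i=x$ and $W_{ij}=1$, and let all other data be zero. This shows that $\gamma=0$.

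Assume now that there is no such pair. If $\dim E_v=2$, then $E_v=\operatorname{Im}P$, so $E_{v'}=\{0\}$ for every neighbour $v'$ of $v$ in $G$. The vector at $v$ then vanishes in every equilibrium with $\eta=0$. We may therefore delete all $v$ with $\dim E_v\ne1$. For the remaining $v$, choose rational generators $a_v$ of $E_v$.

We claim that $\gamma=0$ if and only if there is a symmetric matrix $\Gamma$, with off-diagonal entries supported on the edges of $G$, such that
$$\Gamma\succeq0,\qquad\operatorname{tr}\Gamma=1,\qquad\sum_{v'}\Gamma_{vv'}a_{v'}=0\quad\text{for all }v .$$
Given an equilibrium with vectors $\tau_va_v$, take a positive multiple of
$$\operatorname{diag}(\tau)\begin{pmatrix}I&-W\\-W^T&I\end{pmatrix}\operatorname{diag}(\tau).$$
Conversely, given $\Gamma$, put $\tau_v=\sqrt{\Gamma_{vv}}$ and $W_{ij}=-\Gamma_{ij}/(\tau_i\tau_j)$, with $0/0=0$. Then $\|W\|_2\le1$, and the vectors $\tau_va_v$ form a nonzero hidden pair with zero residual. This proves the claim.

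Semidefinite feasibility belongs to $\exists\mathbb R$. By Ramana's theorem [14], infeasibility of a semidefinite system is equivalent to feasibility of another one that can be constructed in polynomial time. The last assertion follows. ∎

### 5.2 Incoherent matrices

The matrix $X_0$ of Section 4 is concentrated in a corner, but this is not the cause of hardness. Replace $M$ by $k=p+q$ stacked copies of $M$, and keep the sets $O_v$ inside the first copy.

The proofs of Lemmas 4.1 and 4.2 are unchanged, except that their constants now depend on $k$. Hence whether $\gamma$ vanishes is unchanged, and Theorem 3.3 applies to the new projector. The new $X_0$ has at most $46k$ rows and columns. Its leverage scores, which are the diagonal entries of the projector, are at most $1/k$. The hardness in Theorem 4.6 therefore holds for rank-three matrices of bounded coherence. In this version the matrix depends on the instance.

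### 5.3 The semidefinite conic gauge

As in [7, Section 4.5], let $J(Z)=\frac12\operatorname{tr}Z$ for $Z\succeq0$, and $J(Z)=+\infty$ otherwise. Let $X$ be the upper right $(d+p)\times(d+q)$ block of $Z$, and observe $\Phi X$.

Given $X$, the unique trace-minimizing positive semidefinite completion is
$$Z(X)=2\,\Pi_+\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad J(Z(X))=\|X\|_*,$$
where $\Pi_+$ is the projection onto the semidefinite cone; compare [15]. To see this, let $X=U\Sigma V^T$ be a compact singular value decomposition, and put
$$\Gamma=\begin{pmatrix}I&-UV^T\\-VU^T&I\end{pmatrix}\succeq0 .$$
Then $\operatorname{tr}Z-2\|X\|_*=\langle\Gamma,Z\rangle\ge0$. Equality holds exactly when the range of $Z$ lies in $\operatorname{Ker}\Gamma=\operatorname{Im}\binom UV$, and this forces $Z=\binom UV\Sigma\binom UV^T=Z(X)$.

Since $\Pi_+$ is nonexpansive,
$$\sqrt2\,\|X-X_0\|\le\|Z(X)-Z(X_0)\|\le2\sqrt2\,\|X-X_0\| .$$
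The worst-case error of (1.1) for this gauge therefore lies between $\sqrt2\,\mathcal E(\delta)$ and $2\sqrt2\,\mathcal E(\delta)$. The three lower bounds of Section 4.3 carry over to trace minimization, with the rank-three signal $Z(X_0)$.

## 6. Conclusion

For admissible completion patterns, the isolated calmness conditions of [7] give a linear rate exactly when they hold at every dual solution. Requiring them at every dual solution is costly, even for one fixed matrix of rank three. The resulting property is $\forall\mathbb R$-complete, its constant can be doubly exponential, and the worst-case error cannot be approximated efficiently to substantially better than the trivial factor unless P = NP.

These are worst-case results for structured patterns at non-sharp solutions. They make no claim about random sampling. We leave open the complexity for rank-two matrices under arbitrary patterns, and the logarithmic gap in the second exponent of Theorem 4.4.

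## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, STOC 2018; arXiv:1704.06969.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012).

[3] R. Connelly, Rigidity and energy, Invent. Math. 66 (1982).

[4] J. Fadili, T. T. A. Nghia, T. T. T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, Inf. Inference 12 (2023).

[5] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[6] M. Grasmair, M. Haltmeier, O. Scherzer, Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization, Comm. Pure Appl. Math. 64 (2011).

[7] J. He, C. Kan, W. Song, On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view, arXiv preprint, December 2023.

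[8] A. Itai, Two-commodity flow, J. ACM 25 (1978).

[9] G. Jeronimo, D. Perrucci, E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim. 23 (2013).

[10] F. Krahmer, D. Stöger, On the convex geometry of blind deconvolution and matrix completion, arXiv:1902.11156.

[11] A. Majumdar, Affine rank minimization is ER complete, arXiv:2602.14037.

[12] T. T. A. Nghia, H. N. Pham, N. V. Vo, Stable recovery of regularized linear inverse problems, arXiv:2412.11313.

[13] T. T. A. Nghia, H. N. Pham, N. V. Vo, K. V. H. Vu, Isolated calmness of regularized linear inverse problems, arXiv:2609.06238.

[14] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, Math. Program. 77 (1997).

[15] B. Recht, M. Fazel, P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010).

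[16] A. M. Tillmann, M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, IEEE Trans. Inform. Theory 60 (2014).

[17] G. A. Watson, Characterization of the subdifferential of some matrix norms, Linear Algebra Appl. 170 (1992).
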